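# Strategic Linear Classification with Integer Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sundaram, Vullikanti, Xu and Yao (2021) proved that linear classifiers on $\mathbb R^d$ have strategic VC-dimension (SVC) $d+1$ under every norm cost, however the preferences of the data points vary. We show that this guarantee fails when features are integers, even for the Euclidean cost.

For $d\ge3$, we determine which differentiable or polyhedral norms keep the SVC finite on $\mathbb Z^d$: exactly the polyhedral norms whose facets have integer normal vectors. In particular, under the $\ell_p$ cost and unrestricted preferences, linear classifiers are learnable if and only if $p\in\{1,\infty\}$. For the Euclidean cost and preferences bounded by $\rho\ge \mathrm{poly}(d)$, we prove that the SVC is $\Theta(d\log\rho)$. The resulting sample lower bounds hold for all learners. They are caused entirely by heterogeneous preferences, since the adversarial VC-dimension remains $d+1$ at every radius.

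## 1 Introduction

The features on which people are judged are often counts, such as open credit lines, points on an exam or months of employment. Other features are recorded to a fixed number of digits. A person who games a classifier built on such features can only move from one grid point to another. Theory usually ignores this and lets features move continuously, on the expectation that a fine grid behaves like the continuum.

This paper examines that expectation in the model of Sundaram et al. (2021). Each data point has a *preference* $r$, which is the value it places on receiving label $+1$. It alters its features whenever the label it prefers is worth the cost. Learnability is governed by the strategic VC-dimension. For general hypothesis classes, Sundaram et al. showed that a variety of preferences can make the SVC far larger than the adversarial VC-dimension (AVC) of Cullina et al. (2018). Their central positive result is that this never happens for linear classifiers under a common norm cost: both dimensions equal $d+1$.

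The proof lets a point move anywhere in $\mathbb R^d$, so that the score it can gain is proportional to its budget. On a grid, the gain falls short of proportionality by a rounding error. We show that these errors, read at different budgets, carry a great deal of information about the classifier. Refining the grid makes the errors smaller but increases the information they carry.

### 1.1 Overview of Our Results

**Which costs preserve learnability.** Let the feature space be $\mathbb Z^d$ with $d\geq3$, and let the cost be a norm that is differentiable or polyhedral.

- The SVC is finite for unrestricted preferences if and only if the unit ball is a polytope with integer facet normals (Theorem 1). It is therefore finite for $\ell_1$ and $\ell_\infty$. It is infinite for all other $\ell_p$ norms, for all Mahalanobis norms, and for $|u_1|+\sqrt2|u_2|+|u_3|$.
- In the infinite case, nearly equal preferences suffice: the SVC for preferences in $[\rho,\rho+1]$ tends to infinity with $\rho$. The AVC equals $d+1$ for every norm and every radius (Proposition 1).

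**The Euclidean cost.** For the most commonly used cost we determine the order of growth.

- With preferences in $(0,\rho]$ and $\rho\ge\mathrm{poly}(d)$, the SVC is $\Theta(d\log\rho)$ (Theorem 2). Equivalently, with preferences in $(0,1]$ and a grid of spacing $\eta\le1/\mathrm{poly}(d)$, it is $\Theta(d\log(1/\eta))$. Thus it diverges as $\eta\to0$, although it is $d+1$ in the continuum.
- Three dimensions are necessary. On $\mathbb Z^2$ the SVC is bounded by an absolute constant (Proposition 2).

### 1.2 Related Work and Comparison

Strategic classification was formulated by Hardt et al. (2016). The closest work to ours is Sundaram et al. (2021). They obtain infinite SVC for linear classifiers by giving each data point its own specially designed norm. They separate SVC from AVC using point classifiers on a specially designed finite metric space. Other examples in which manipulation increases the VC-dimension appear in Montasser et al. (2019), Zhang and Conitzer (2021), Cohen et al. (2024), Trachtenberg and Rosenfeld (2025), and Filmus et al. (2026). In the unbounded examples that we know, the hypothesis class or the manipulation sets are built for the purpose. Ours use halfspaces and one standard norm shared by all data points.

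On the positive side, Filmus et al. (2026) prove learnability whenever the classifiers and the manipulation sets are definable over the real field with exponentiation. The integers are not definable there. Theorem 1 shows that restricting moves to integers can destroy learnability even for halfspaces and Euclidean balls. Cohen et al. (2024) give a bound of order $v\log(kv)$ for a class of VC-dimension $v$ when each point has at most $k$ moves. In our setting this is $O(d^2\log\rho)$. Their lower bound concerns a different class.

Our contribution is the lower bounds and the dichotomy. Several of the tools are borrowed:

- The upper bound in Theorem 2 is a routine count through Minkowski sums, an idea used by Elizalde and Woods (2007) for inference functions. We include it to show that our lower bound is tight.
- The finite case of Theorem 1 uses the test sets of Graver (1975).
- Reading bits from oscillations at different scales is the classical argument for the class $\operatorname{sign}(\sin\omega x)$.
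- Merging integer equations into one knapsack equation is also classical; see Bradley (1971).

That integer quantifiers can produce large VC-dimension is known from the work of Nguyen and Pak (2019) on Presburger formulas.

## 2 Model

**Basic Setup.** A data point is a triple $(x,y,r)$ with feature $x\in\mathbb Z^d$, label $y\in\{\pm1\}$ and preference $r\in R\subseteq\mathbb R$. The class $\mathcal H_d$ consists of all linear classifiers $(w,b)\in\mathbb R^{d+1}$, where $(w,b)$ outputs $+1$ on $z$ if and only if $w\cdot z+b\ge0$. Training data are unaltered. Logarithms are in base 2 unless indicated otherwise, and $\|\cdot\|$ is the Euclidean norm.

**Manipulation of Test Data.** A test point may move from $x$ to $x+u$, for any $u\in\mathbb Z^d$, at cost $l(u)$. Here $l$ is a fixed norm, and $l^*$ denotes its dual norm. The point prefers the label $\operatorname{sgn}(r)$ and obtains it whenever this costs at most $|r|$. A point with $r=0$ does not move. Define the *gain*
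$$g_r(w)=\max\{w\cdot u: u\in\mathbb Z^d,\ l(u)\le r\},\qquad r\ge0 .$$
After manipulation, $(x,r)$ receives label $+1$ if and only if its *score*
$$w\cdot x+b+\operatorname{sgn}(r)\,g_{|r|}(w) \tag{1}$$
is nonnegative. Our lower bounds do not depend on how indifferent points behave, because a slight increase of $|r|$ removes all ties without adding any moves.

**Definition 1** (Sundaram et al., 2021). $\mathrm{SVC}(\mathcal H_d,R,l)$ is the supremum of all $n$ for which some $n$ pairs $(x_i,r_i)\in\mathbb Z^d\times R$ receive all $2^n$ label patterns as $(w,b)$ ranges over $\mathcal H_d$.

### 2.1 From SVC to Sample Complexity

For small enough $\epsilon$ and $\delta$, a binary class of VC-dimension $v\ge2$ has agnostic sample complexity $\Theta((v+\log(1/\delta))/\epsilon^2)$ and realizable sample complexity $\Omega(v/\epsilon)$. The lower bounds hold for learners with arbitrary outputs (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8).

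Every deployed classifier, linear or not, induces a labeling of the pairs $(x,r)$. Hence these bounds apply to strategic learning with $v=\mathrm{SVC}$. In particular, infinite SVC rules out every learner.

### 2.2 Few Preference Values

Integrality alone does no harm. Recall that the SVC for $R=\{r,-r\}$ is the AVC at radius $r$ (Sundaram et al., 2021, Proposition 1).

**Proposition 1.** *For every norm $l$ and every $r>0$, $\mathrm{SVC}(\mathcal H_d,\{r,-r\},l)=d+1$. For every nonempty finite $R$, $\ d+1\le\mathrm{SVC}(\mathcal H_d,R,l)\le d+|R|$.*

Complete proofs of this and the following results are in the appendices.

## 3 Which Costs Preserve Learnability

Call a norm *differentiable* if it is differentiable at every $u\ne0$, and *polyhedral* if its unit ball is a polytope. A polyhedral norm is *rational* if every facet of the ball has a normal vector in $\mathbb Z^d$. The distances of the facets from the origin may be arbitrary.

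**Theorem 1.** *Let $d\ge3$, and let $l$ be a differentiable or polyhedral norm.*

1. *If $l$ is rational polyhedral, then $\mathrm{SVC}(\mathcal H_d,\mathbb R,l)<\infty$.*
2. *Otherwise, $\mathrm{SVC}(\mathcal H_d,[\rho,\rho+1],l)\to\infty$ as $\rho\to\infty$.*

*Proof Sketch.* For a rational norm, all the functions $g_r$ are linear on the cells of one finite partition, so the scores span a finite-dimensional space.

Otherwise, normalize $l^*(w)=1$ and consider the *shortfall*
$$\psi_w(r)=r-g_r(w),$$
which would vanish identically in the continuum. We find weight vectors in a common plane whose shortfalls oscillate at arbitrarily fine scales. A third direction cancels the main term $r$ in the score, so the oscillations decide the labels. See Appendix B. ∎

**Remark 1.** Sundaram et al. suggest extending their theory from norms to metrics. Theorem 1 shows that no bound in terms of $d$ holds for translation-invariant metrics, even on $\mathbb R^3$ with $R=(0,1]$.

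To see this, take a finite set shattered on $\mathbb Z^3$ under the Euclidean cost, with preferences in $(0,\rho]$. Allow all real moves, at cost $\|u\|+L\cdot\operatorname{dist}(u,\mathbb Z^3)$. This cost defines a metric. As $L\to\infty$, each gain decreases to its lattice value, so the set is still shattered for large $L$. Finally, divide all costs and preferences by $\rho$.

## 4 The Euclidean Cost

### 4.1 A Tight Bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $d\ge3$ and $\rho\ge d^{C}$,*
$$c\,d\log\rho\ \le\ \mathrm{SVC}(\mathcal H_d,(0,\rho],\ell_2)\ \le\ \mathrm{SVC}(\mathcal H_d,[-\rho,\rho],\ell_2)\ \le\ C\,d\log\rho .$$

*Proof Sketch.* Pythagorean triples give $\Omega(\log\rho)$ in three dimensions. The difficulty is the factor $d$. We cannot simply place independent copies of this example in separate coordinates, because every data point spreads its budget over all of them.

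Instead we use the curvature of the ball. For an integer weight vector $a$ and a suitable budget, a point can reach the positive side exactly when a knapsack equation $a\cdot e=k$ has a short integer solution. Random hashing lets this one equation represent a whole linear system. The classifier chooses the matrix of the system, and the data point chooses the right-hand side. We then design matrices that store $\Omega(d\log\rho)$ bits, each of which is read by one right-hand side. See Appendix C. ∎

**Corollary 1.** *Let $d$ and $\rho$ be as in Theorem 2, and let the cost be Euclidean.*

1. *With $R=(0,\rho]$ and small enough $\epsilon,\delta$, the agnostic sample complexity is $\Theta\big((d\log\rho+\log(1/\delta))/\epsilon^2\big)$.*
2. *The largest SVC over all sets $R\subseteq(0,\rho]$ of size $k$ is $\Theta(\min\{d+k,\ d\log\rho\})$.*

*Proof.* Part 1 follows from Section 2.1. For part 2, combine Proposition 1 with Theorem 2, noting that any $k$ points of a shattered set use at most $k$ preference values. ∎

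### 4.2 The Plane

The assumption $d\ge3$ cannot be dropped from either theorem.

**Proposition 2.** $\mathrm{SVC}(\mathcal H_2,\mathbb R,\ell_2)\le22$.

## 5 Summary

The insensitivity of linear classifiers to heterogeneous preferences depends on features being continuous. On a grid and under the Euclidean cost, the number of samples needed grows in proportion to the number of bits of precision. Among differentiable and polyhedral norms, only the rational polyhedral ones give a guarantee that is independent of precision.

We have not settled norms that are neither differentiable nor polyhedral, and we conjecture that they all have infinite SVC for $d\geq3$. The order of the Euclidean SVC for $\rho<d^C$ also remains open.

## A Proof of Proposition 1

View the scores $f_1,\dots,f_n$ of $n$ points as functions of $(w,b)$. Suppose $\sum_i\lambda_if_i\ge0$ everywhere and some $\lambda_i$ is positive. Then the pattern "$f_i<0$ exactly when $\lambda_i>0$" never occurs. In particular, linearly dependent scores are not shattered, which gives the following standard fact.

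**Fact 1.** *If all scores lie in a space of functions of dimension $D$, then the SVC is at most $D$.*

By (1), the scores lie in the span of $w_1,\dots,w_d$ and the functions $b+\operatorname{sgn}(r)g_{|r|}(w)$ for $r\in R$. This proves the bound $d+|R|$.

Next take $d+2$ points with preferences $\pm r$. Choose $\lambda\ne0$ with $\sum_i\lambda_i(x_i,1)=0$, and choose its sign so that $\sum_i\lambda_i\operatorname{sgn}(r_i)\ge0$. Some $\lambda_i$ is positive, and
$$\sum_i\lambda_if_i=g_r(w)\sum_i\lambda_i\operatorname{sgn}(r_i)\ge0 .$$
So the points are not shattered.

For the lower bounds, let $x_0=0$ and let $x_i$ be $M$ times the $i$-th unit vector. Give all these points the same preference. Given signs $\sigma_0,\dots,\sigma_d$, put $b=\sigma_0M$ and $w_i=\sigma_i-\sigma_0$. Then $w\cdot x_i+b=\sigma_iM$, while the gain is bounded independently of $M$. For large $M$ the points are shattered. ∎

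## B Proof of Theorem 1

### B.1 Rational polyhedral norms

Write the unit ball as $\{u:Au\le\beta\}$, where $A$ is an integer matrix. The ball is bounded, so $A$ is injective. For $u,v\in\mathbb Z^d$, write $v\sqsubseteq u$ if every coordinate of $Av$ lies between $0$ and the corresponding coordinate of $Au$.

Let $G$ be the set of minimal elements of $\mathbb Z^d\setminus\{0\}$ in this partial order. Dickson's lemma says that a subset of $\mathbb N^q$ has finitely many minimal elements. Applying it in each orthant shows that $G$ is finite. If $v\sqsubseteq u$, then $u-v\sqsubseteq u$. By induction on $\|Au\|_1$, every nonzero $u$ is therefore a sum of elements $v\in G$ with $v\sqsubseteq u$.

Suppose the moves $u,u'$ are both affordable with budget $r$, and $w\cdot u'>w\cdot u$. Then some $v\in G$ has $v\sqsubseteq u'-u$ and $w\cdot v>0$. The move $u+v$ is affordable, because $A(u+v)$ lies coordinatewise between $Au$ and $Au'$. So an affordable $u$ is optimal if and only if no $v\in G$ with $w\cdot v>0$ makes $u+v$ affordable.

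It follows that, for each $r$, the set of optimal moves depends only on the signs of $w\cdot v$ for $v\in G$. These signs partition $\mathbb R^d$ into finitely many cells, and every $g_r$ is linear on every cell. Fact 1 completes the proof of part 1.

### B.2 Reading the shortfall

**Lemma 1.** *Let $d\ge3$. Let $w_1,\dots,w_N$ lie in a two-dimensional subspace, with $l^*(w_j)=1$. Let $r_1,\dots,r_n>0$ and $b_1,\dots,b_N$ satisfy $\psi_{w_j}(r_i)\ne b_j$ for all $i,j$. Then there are $x_1,\dots,x_n\in\mathbb Z^d$ and $N$ linear classifiers such that the $j$-th classifier labels $(x_i,r_i)$ positive if and only if $\psi_{w_j}(r_i)<b_j$.*

*Proof.* The numbers $s_{ij}=g_{r_i}(w_j)-r_i+b_j$ are nonzero and depend continuously on $w_j$. Some nonzero vector is orthogonal to all the $w_j$. Choose a nonzero $v\in\mathbb Z^d$ so close to it in direction that projecting the $w_j$ onto $v^\perp$ changes the sign of no $s_{ij}$. Replace the $w_j$ by these projections.

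For $\eta>0$, put $x_i=-\lfloor r_i/\eta\rfloor v$ and $w_j'=w_j+\eta v/\|v\|^2$. The score of $(x_i,r_i)$ under $(w'_j,b_j)$ is
$$-\eta\lfloor r_i/\eta\rfloor+b_j+g_{r_i}(w_j'),$$
which tends to $s_{ij}$ as $\eta\to0$. ∎

**Definition 2.** A pair $(w,b)$ with $l^*(w)=1$ *splits at scale $\epsilon$* if there are $\epsilon',\rho_0>0$ with the following property. Every closed interval of length $\epsilon$ in $[\rho_0,\infty)$ contains a closed interval of length $\epsilon'$ on which $\psi_w<b$, and another on which $\psi_w>b$.

**Lemma 2.** *Let $l$ be differentiable, or polyhedral and not rational. There is a two-dimensional subspace $\Pi$ such that, for every $\epsilon\in(0,1]$, some pair $(w,b)$ with $w\in\Pi$ splits at scale $\epsilon$.*

We first deduce part 2 of the theorem. Fix $n$ and list the subsets of $[n]$ as $S_1,\dots,S_N$. Put $\epsilon_1=1$. For $j=1,\dots,N$, choose a pair $(w_j,b_j)$ with $w_j\in\Pi$ that splits at scale $\epsilon_j$, and let $\epsilon_{j+1}$ be its value of $\epsilon'$. Let $\rho$ exceed all $N$ values of $\rho_0$.

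For each $i\in[n]$, start from $[\rho,\rho+1]$ and pass to $N$ nested subintervals. At step $j$, take one on which $\psi_{w_j}<b_j$ if $i\in S_j$, and one on which $\psi_{w_j}>b_j$ otherwise. Pick $r_i$ in the last interval. Lemma 1 now gives $n$ shattered points with preferences in $[\rho,\rho+1]$.

### B.3 Proof of Lemma 2 for differentiable norms

Let $\Pi$ be the plane of the first two coordinates. Put $\nu=(m,1,0,\dots,0)$, where the integer $m$ is so large that $\kappa=l^*(\nu)\ge2/\epsilon$. Let $w=\nu/\kappa$, and choose $p$ with $l(p)=w\cdot p=1$. Since $l(u)\ge w\cdot u$ for all $u$, with equality at $p$, we have $\nabla l(p)=w$.

For a positive integer $k$, round every coordinate of $(k/\kappa)p$ except the second. Then set the second coordinate so that the resulting $u_k\in\mathbb Z^d$ satisfies $\nu\cdot u_k=k$. The errors $e_k=u_k-(k/\kappa)p$ are bounded and orthogonal to $w$. Hence
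$$l(u_k)=\frac k\kappa\, l\Big(p+\frac{\kappa}{k}e_k\Big)=\frac k\kappa+o(1)\qquad(k\to\infty).$$

For every move $u$ affordable with budget $r$, the number $\nu\cdot u$ is an integer and is at most $r\kappa$. Thus $g_r(w)\le\lfloor r\kappa\rfloor/\kappa$. If $r$ is large and the fractional part $\{r\kappa\}$ is at least $1/8$, then $u_{\lfloor r\kappa\rfloor}$ is affordable and attains this bound. In that case
$$\psi_w(r)=\{r\kappa\}/\kappa .$$

Take $b=1/(2\kappa)$. An interval of length $\epsilon$ contains a full period $[k/\kappa,(k+1)/\kappa]$. The parts of this period where $\{r\kappa\}$ lies in $[1/8,3/8]$ and in $[5/8,7/8]$ are the two required subintervals. ∎

### B.4 Proof of Lemma 2 for polyhedral norms

Let $F$ be a facet with no integer normal vector, and let $w_0$ be its outer normal, scaled so that $l^*(w_0)=1$. The group $w_0\cdot\mathbb Z^d$ is not cyclic, so it is dense in $\mathbb R$. Fix a vertex $p$ of $F$. Choose $w_1$ with $w_1\cdot p=1$ and $w_1\cdot v<1$ for all other vertices $v$ of the ball.

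Let $\Pi$ be the span of $w_0$ and $w_1$. For $t\in[0,1]$, put
$$w_t=(1-t)w_0+tw_1,\qquad \gamma_t(u)=l(u)-w_t\cdot u .$$
Then $l^*(w_t)=1$ and $\gamma_t=(1-t)\gamma_0+t\gamma_1$. Each $\gamma_t$ is nonnegative and subadditive, and vanishes on the ray through $p$. Moreover, $\gamma_0$ vanishes on the cone over $F$.

*Small shortfall.* By density, there is a $D$ such that every $z\in\mathbb R^d$ is within distance $D$ of some $u\in\mathbb Z^d$ with $|w_0\cdot(u-z)|\le\epsilon/4$. Indeed, we can round $z$ and then add one of finitely many correcting lattice vectors.

The cone over $F$ contains a closed Euclidean ball of radius $D$, say with center $z_0$. It then also contains the balls of radius $D$ centered at $z_0+sp$, for all $s\ge0$. By subadditivity, $\gamma_1$ is bounded on all these balls by one constant $M$. Set $b=(M+2)t$, where $t>0$ is small enough that $t\le\epsilon/4$ and $b\le1$.

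Let $I$ be an interval of length $\epsilon$ lying to the right of $w_0\cdot z_0$. Choose $s$ so that $w_0\cdot(z_0+sp)$ is its midpoint. We obtain $u\in\mathbb Z^d$ with $\gamma_0(u)=0$ and $\gamma_1(u)\le M$, such that $l(u)=w_0\cdot u$ is within $\epsilon/4$ of the midpoint. For $r\in[l(u),l(u)+t]\subseteq I$,
$$\psi_{w_t}(r)\le r-l(u)+\gamma_t(u)\le(M+1)t<b .$$

*Large shortfall.* Suppose $r\in I$ and $\psi_{w_t}(r)\le b$. If $u$ attains $g_r(w_t)$, then
$$r-b\le w_t\cdot u\le l(u)\le r .$$
So $r\in[l(u),l(u)+b]$ and $\gamma_1(u)\le\gamma_t(u)/t\le M+2$.

Write $u=\sum_v\lambda_vv$ over the vertices of the ball, with $\lambda_v\ge0$ and $\sum_v\lambda_v=l(u)$. Then $\gamma_1(u)=\sum_v\lambda_v(1-w_1\cdot v)$. It follows that $\sum_{v\ne p}\lambda_v$, and hence $\|u-l(u)p\|$, is bounded independently of $t$ and $I$. Also, $l(u)$ lies in an interval of length at most 2 determined by $I$. There are therefore at most $N_0$ possible vectors $u$, where $N_0$ is independent of $t$ and $I$.

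Consequently, $\psi_{w_t}>b$ on $I$ outside $N_0$ intervals of length $b$. Take $t$ so small that $N_0b\le\epsilon/2$. The rest of $I$ then contains a closed interval of length $\epsilon/(4N_0+4)$. Hence $(w_t,b)$ splits at scale $\epsilon$. ∎

## C Proof of Theorem 2

Write $S(d,\rho)=\mathrm{SVC}(\mathcal H_d,(0,\rho],\ell_2)$. This is nondecreasing in $\rho$. It is also nondecreasing in $d$, because appending zeros to $w$ does not change $g_r(w)$.

### C.1 Three dimensions

**Lemma 3.** $S(3,2^{7n+4})\ge n$.

*Proof.* For $0\le k<2^n$, let
$$\nu=(2k+1,\ 2k^2+2k),\qquad T_k=k(k+1)/2 .$$
The entries of $\nu$ are coprime, and its length is $\kappa=4T_k+1\le2^{2n+1}$.

The numbers $T_k$ take every residue modulo $2^n$. Indeed, for $k>k'$ we have $2(T_k-T_{k'})=(k-k')(k+k'+1)$. One factor is odd and both are less than $2^{n+1}$, so the product is not divisible by $2^{n+1}$.

For $i\in[n]$, put $r_i=2^{7n+3}+2^{-i-2}$. Then
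$$\{r_i\kappa\}=\frac{(T_k\bmod 2^i)+1/4}{2^i}.$$
This is at least $2^{-n-2}$ and never equals $1/2$. It is below $1/2$ exactly when the $i$-th lowest bit of $T_k$ is $0$.

The line $\nu\cdot u=\lfloor r_i\kappa\rfloor$ meets the disc of radius $r_i$ about the origin in a chord. Since $r_i\ge2^n\kappa^3$, this chord has length at least $2\sqrt{r_i\{r_i\kappa\}/\kappa}\ge\kappa$. The lattice points on the line are spaced $\kappa$ apart, so the chord contains one. For $w=(\nu/\kappa,0)$ we conclude that $\psi_w(r_i)=\{r_i\kappa\}/\kappa$.

Now apply Lemma 1 to the $2^n$ pairs $(w,1/(2\kappa))$. ∎

### C.2 From linear systems to data points

**Definition 3.** A *code* consists of a family $\mathcal A$ of integer $q\times D$ matrices, together with $n$ *tests* $(y_\tau,\theta_\tau)\in\mathbb Z^q\times\mathbb Z_{\ge0}$. A matrix $A$ *passes* test $\tau$ if $Ae=y_\tau$ has an integer solution with $\|e\|^2\le\theta_\tau$. Distinct matrices of $\mathcal A$ must pass distinct sets of tests.

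Let $\theta=\max_\tau\theta_\tau$. The *size* of the code is the least integer $Q\ge2$ that bounds all of the following:

- the numbers $n,q,D,\theta$;
- the absolute values of all entries of the matrices and of the $y_\tau$;
- the number of $e\in\mathbb Z^D$ with $\|e\|^2\le\theta$.

**Lemma 4.** *If a code satisfies $|\mathcal A|\ge2^{n/2}Q^{17}$, then $S(D+1,Q^{17})\ge n/10$.*

*Proof. Step 1: one equation.* Draw $H$ uniformly from $\{1,\dots,2Q^2\}^q$, and fix $A\in\mathcal A$. There are at most $Q^2$ pairs $(\tau,e)$ with $\|e\|^2\le\theta$ and $Ae\ne y_\tau$. Each satisfies $H\cdot(Ae-y_\tau)=0$ with probability at most $1/(2Q^2)$. So some fixed $H$ has no such coincidence for at least half of the matrices. Keep only those matrices, and define
$$a=(1,\ 2Q\,A^{\top}H)\in\mathbb Z^{D+1},\qquad k_\tau=2Q\,H\cdot y_\tau .$$

Suppose $e'\in\mathbb Z^{D+1}$ satisfies $a\cdot e'=k_\tau$ and $\|e'\|^2\le\theta$. Its first coordinate is divisible by $2Q$ and has absolute value at most $Q$, so it is zero. Therefore
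$$A\text{ passes }\tau\iff\text{some }e'\in\mathbb Z^{D+1}\text{ has }a\cdot e'=k_\tau\text{ and }\|e'\|^2\le\theta_\tau. \tag{2}$$

*Step 2: one length.* The entries of $a$ and the numbers $k_\tau$ are at most $4Q^5$ in absolute value. So $\|a\|^2$ is a positive integer at most $17Q^{11}$. Keep the matrices that give its most common value, which we call $N$. The number of remaining matrices is at least
$$|\mathcal A|/(34Q^{11})\ge|\mathcal A|/Q^{17}\ge2^{n/2}.$$

*Step 3: the data points.* Let $T=9Q^5$. Define
$$x_\tau=(-k_\tau,0,\dots,0),\qquad r_\tau=\sqrt{T^2N+2Tk_\tau+\theta_\tau}.$$
These do not depend on $A$. Since $T>2|k_\tau|$, we have $0<r_\tau^2\le1450\,Q^{21}\le Q^{34}$.

Represent $A$ by the classifier $(a,-TN)$. Write an arbitrary move as $u=Ta+e'$ with $e'\in\mathbb Z^{D+1}$. Then
$$x_\tau+u\text{ is labeled }+1\iff a\cdot e'-k_\tau\ge0,$$
$$\|u\|\le r_\tau\iff 2T(a\cdot e'-k_\tau)+\|e'\|^2\le\theta_\tau .$$
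The number $a\cdot e'-k_\tau$ is an integer, and $2T>\theta_\tau$. So both conditions hold exactly when $a\cdot e'=k_\tau$ and $\|e'\|^2\le\theta_\tau$. By (2), the point $(x_\tau,r_\tau)$ receives label $+1$ if and only if $A$ passes $\tau$.

The $n$ points thus receive at least $2^{n/2}$ label patterns. Since $\sum_{i\le n/10}\binom ni\le2^{0.47n}$, the Sauer–Shelah lemma gives a shattered subset of size at least $n/10$. ∎

### C.3 Constructing the codes

**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. For every integer $m\ge32$ and every real $B\ge\log m$, there is a code with*
$$D=3m,\qquad n\ge mB/8,\qquad|\mathcal A|\ge2^{3n/4},\qquad Q\le2^{C_0B}.$$

*Proof.* We use two constructions. In both, a matrix encodes a table of bits $\beta_{ijt}$, and it passes test $(i,j,t)$ exactly when $\beta_{ijt}=1$. The left-hand sides of the equations depend only on the table, and the right-hand sides depend only on the test. To bound the sizes, we use that $\mathbb Z^D$ has at most $\binom{2D+L}{L}$ vectors of $\ell_1$-norm at most $L$.

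**Case 1: $B\le m$.** For integers $1\le k\le m/4$, let $s(k)=\lfloor\log_4(m/k)\rfloor\ge1$. Choose the largest such $k$ with $k\,s(k)\le B$; the value $k=1$ qualifies. Put $s=s(k)$.

If $k=\lfloor m/4\rfloor$, then $ks\ge m/8$. Otherwise $B<(k+1)s(k+1)\le2ks$. In both cases $B/8\le ks\le B$.

The table consists of strings $\beta_{ij}\in\{0,1\}^s$ for $i\in[m]$ and $j\in[k]$, so $n=mks$. There are two kinds of unknowns:

- $\lambda_i$ for $i\in[m]$;
- $z_{j\sigma t}$ for $j\in[k]$, $\sigma\in\{0,1\}^s$ and $t\in\{0\}\cup\{t'\in[s]:\sigma_{t'}=1\}$.

The number of $z$-unknowns is at most $k2^s(s+1)\le k4^s\le m$. We pad with zero columns to reach $D=3m$.

Test $(i^*,j^*,t^*)$ has threshold $k+1$ and the equations
$$\begin{aligned}
\lambda_i&=\mathbb I[i=i^*]&&(i\in[m]),\\
\textstyle\sum_tz_{j\sigma t}-\sum_{i:\beta_{ij}=\sigma}\lambda_i&=0&&(j\in[k],\ \sigma\in\{0,1\}^s),\\
\textstyle\sum_{\sigma:\sigma_t=1}z_{j\sigma t}&=\mathbb I[(j,t)=(j^*,t^*)]&&(j\in[k],\ t\in[s]).
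\end{aligned}$$

Consider a solution of squared norm at most $k+1$. The first line contributes 1 to the squared norm. For each $j$, the second line forces a nonzero $z_{j\sigma t}$ with $\sigma=\beta_{i^*j}$. These $k$ unknowns use up the rest of the threshold, so all other $z$-unknowns vanish. The third line then requires that bit $t^*$ of $\beta_{i^*j^*}$ be 1.

Conversely, suppose that this bit is 1. For each $j$, set $z_{j,\beta_{i^*j},t}=1$, with $t=t^*$ if $j=j^*$ and $t=0$ otherwise. Together with $\lambda_{i^*}=1$, this is a solution of squared norm $k+1$.

All $2^n$ tables are therefore distinguished. The entries lie in $\{0,\pm1\}$, and there are at most $3m$ rows. An integer vector with $\|e\|^2\le k+1$ has $\|e\|_1\le k+1$, so the number of such vectors is at most
$$\binom{6m+k+1}{k+1}\le(20m/k)^{2k}\le(20\cdot4^{s+1})^{2k}=2^{O(B)} .$$
Since $m\le2^B$, the size is $2^{O(B)}$.

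**Case 2: $B>m$.** Let $s=\lfloor B/m\rfloor$, so that $B/2\le ms\le B$. The table has bits $\beta_{ijt}$ for $i,j\in[m]$ and $t\in[s]$, so $n=m^2s$. Define the integers
$$W=8^{s+2},\qquad U=W^2/8,\qquad\alpha_{ij}=\frac W2\sum_{t=1}^s\beta_{ijt}8^{-t}\in[0,W/14].$$

The unknowns are $\lambda_i$, $z_j$ and $z_j'$, for $i,j\in[m]$. Test $(i^*,j^*,t^*)$ has the equations
$$\lambda_i=8^{t^*}\,\mathbb I[i=i^*]\quad(i\in[m]),$$
$$z_j+Wz_j'-\sum_i\alpha_{ij}\lambda_i=\frac W2\,\mathbb I[j=j^*]\quad(j\in[m]).$$
Its threshold is chosen below.

For an integer $a$, let $\varphi(a)=\min\{z^2+z'^2: z,z'\in\mathbb Z,\ z+Wz'=a\}$. The least squared norm of a solution for test $(i,j,t)$ is $V_{it}+\Delta_{ijt}$, where
$$V_{it}=64^t+\sum_{j'=1}^m\varphi(8^t\alpha_{ij'}),\qquad\Delta_{ijt}=\varphi(8^t\alpha_{ij}+W/2)-\varphi(8^t\alpha_{ij}).$$

All these arguments of $\varphi$ lie in $[0,8^sW]$. For such $a$, the integer nearest to $a/W$ is at most $8^s=W/64$. Hence
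$$\operatorname{dist}(a,W\mathbb Z)^2\le\varphi(a)\le\operatorname{dist}(a,W\mathbb Z)^2+W^2/4096. \tag{3}$$

Modulo 1, we have $8^t\alpha_{ij}/W\equiv\beta_{ijt}/2+\zeta$ for some $\zeta\in[0,1/14]$. So one of the two arguments in $\Delta_{ijt}$ is within $W/14$ of $W\mathbb Z$, and the other is at distance at least $3W/7$. The bit $\beta_{ijt}$ decides which is which. Since $\frac9{49}-\frac1{196}-\frac1{4096}>\frac18$, inequality (3) gives
$$\Delta_{ijt}>U\ \text{ if }\beta_{ijt}=0,\qquad\Delta_{ijt}<-U\ \text{ if }\beta_{ijt}=1. \tag{4}$$

Inequality (3) also gives $0\le V_{it}<3mU$. The list of the $ms$ numbers $\lfloor V_{it}/U\rfloor$ therefore takes at most $(3m)^{ms}$ values. This is at most $2^{n/4}$, because $m\ge32$. Let $\mathcal A$ consist of the matrices of the tables that give the most common list. There are at least $2^{3n/4}$ such tables.

Set $\theta_{ijt}=U\lfloor V_{it}/U\rfloor$, which is the same for all these tables. By (4), test $(i,j,t)$ is passed exactly when $\beta_{ijt}=1$.

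Finally, there are $2m$ rows, all entries are at most $W$ in absolute value, and $\theta\le mW^2$. A vector $e\in\mathbb Z^{3m}$ with $\|e\|^2\le\theta$ has $\|e\|_1\le2mW$. The number of such vectors is at most
$$\binom{6m+2mW}{6m}\le(2W)^{6m}=2^{O(ms)}.$$
So the size is $2^{O(B)}$. ∎

### C.4 Completing the lower bound

Put $m=\lfloor(d-1)/3\rfloor$ and $B=\log\rho/(17C_0)$. If $C\ge17C_0$, then $B\ge\log d$.

Suppose first that $m\ge544C_0$. The code of Lemma 5 then satisfies
$$Q^{17}\le\rho=2^{17C_0B}\le2^{mB/32}\le2^{n/4}.$$
So Lemma 4 applies, and it gives $S(d,\rho)\ge mB/80=\Omega(d\log\rho)$.

Otherwise $d$ is bounded by an absolute constant. For large enough $C$, Lemma 3 gives $S(d,\rho)\geq S(3,\rho)=\Omega(\log\rho)=\Omega(d\log\rho)$.

### C.5 The upper bound

Fix $n$ points with $|r_i|\le\rho$. Given $w$, order $\mathbb Z^d$ by $w\cdot u$ and break ties lexicographically. This total order is compatible with addition. Let $u_i(w)$ be the largest move in this order with $\|u\|\le|r_i|$.

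The sum $\sum_iu_i(w)$ determines all of its terms. Indeed, in the order given by $w$, each $u_i(w')$ is at most $u_i(w)$, so equal sums force equal terms. Hence at most $(2n\rho+1)^d$ tuples $(u_i(w))_i$ occur.

For a fixed tuple, the labels are those of an ordinary halfspace on the points $x_i+\operatorname{sgn}(r_i)u_i$. There are at most $(n+1)^{d+1}$ such patterns. Shattering therefore requires
$$2^n\le(2n\rho+1)^d(n+1)^{d+1},$$
which implies $n=O(d\log(d\rho))=O(d\log\rho)$. ∎

## D Proof of Proposition 2

Take $n\ge2$ points whose preferences are all nonnegative or all negative. Let $D_i$ be the closed disc of radius $|r_i|$ about $x_i$, and let
$$f_i(w)=\max\{w\cdot z:z\in D_i\cap\mathbb Z^2\}.$$
The scores are $f_i(w)+b$ in the first case and $b-f_i(-w)$ in the second. So each label pattern arises by comparing the values of all the $f_i$ at one argument with one threshold.

Fix $i\ne j$ and put $v=x_i-x_j$. If $v=0$, the discs are nested and $f_i-f_j$ never changes sign. Otherwise consider the affine function
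$$z\mapsto(\|z-x_j\|^2-r_j^2)-(\|z-x_i\|^2-r_i^2).$$
It has gradient $2v$, is positive on $D_i\setminus D_j$, and is negative on $D_j\setminus D_i$.

Suppose $f_i(w)>f_j(w)$. A lattice point $a$ attaining $f_i(w)$ then lies in $D_i\setminus D_j$. For every $\lambda\ge0$ and every lattice point $z\in D_j\setminus D_i$, we get $(w+\lambda v)\cdot a>(w+\lambda v)\cdot z$. Hence $f_i(w+\lambda v)\ge f_j(w+\lambda v)$. So each of the two half-circles of directions from $-v$ to $v$ splits into at most two arcs on which $f_i-f_j$ does not change sign.

Doing this for all pairs cuts the circle of directions into at most $2n^2$ arcs. On each arc, one weak ordering of $f_1,\dots,f_n$ holds throughout, so the arc contributes at most $n+1$ patterns. This count includes the two constant patterns, which are the only ones produced by $w=0$.

Shattering therefore requires $2^n\le2n^2(n+1)$, which fails for $n=12$. A shattered set thus contains at most 11 points of each kind, and at most 22 in total. ∎
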